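\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\Id{\mathrm{Id}}
\newcommand\diag{\mathrm{diag}}
\newcommand\cP{\mathcal{P}}
\newcommand\cR{\mathcal{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cT{\mathcal{T}}
\newcommand\cA{\mathcal{A}}
\newcommand\cK{\mathcal{K}}
\newcommand\eps{\varepsilon}
\newcommand\HN{\ensuremath{(\mathrm{H}_N)}}
\newcommand\Han{\ensuremath{(\mathrm{H}_{\mathrm{an}})}}

\title{On the minimal null control time of 1D linear hyperbolic balance laws with coefficients analytic in time}
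\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the method of Hu and Olive for the minimal null control time of 1D linear hyperbolic systems with one-sided controls to coefficients that depend analytically on time. We obtain an exact formula, provided that an explicit discrete set of singular times avoids the interval during which the initial waves reach the uncontrolled boundary. For coefficients analytic in time and space, the speeds may depend on time and the method is not required to terminate. For coefficients of finite regularity in space, we assume that the speeds do not depend on time and that the method terminates. In the presence of singular times we prove a lower and an upper bound, and we show that each can be attained.
\end{abstract}

\noindent\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Time-dependent coefficients

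\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05

\tableofcontents

\section{Introduction}

\subsection{Problem description}

This article deals with the time needed to steer to zero the following one-dimensional (1D) nonautonomous hyperbolic system, posed for $t>t_0$ and $0<x<1$:
\begin{subequations}\label{syst}
\begin{gather}
\partial_t y+\Lambda(t,x)\partial_x y=M(t,x)y, \label{equ}\\
y_-(t,1)=u(t), \quad y_+(t,0)=Q(t)y_-(t,0), \quad y(t_0,x)=y^0(x).
\end{gather}
\end{subequations}
The state is $y=(y_-,y_+)\in\R^m\times\R^p$, with $m,p\geq1$ and $n=m+p$, and the control is $u$. The coefficients are defined on $\Omega=\R\times[0,1]$. The speeds in $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ are bounded away from zero and satisfy
$$\lambda_1<\dots<\lambda_m<0<\lambda_{m+1}<\dots<\lambda_n \quad\text{in }\Omega.$$
The boundary coupling matrix $Q:\R\to\R^{p\times m}$ is (real) analytic. For $\Lambda$ and the internal coupling matrix $M$ we consider two settings.
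\begin{itemize}[leftmargin=1.3cm]
\item[\Han] $\Lambda$ and $M$ are analytic in a neighborhood of $\Omega$.
\item[\HN] $\Lambda$ does not depend on $t$ and belongs to $W^{\max\{N,1\},\infty}(0,1)$, and $t\mapsto M(t,\cdot)$ is analytic on $\R$ with values in $W^{N,\infty}(0,1)$. Here $N\geq0$ is an integer.
\end{itemize}
Solutions are understood along the characteristics, see e.g.\ \cite{CHOS21}. System \eqref{syst} is well-posed for $y^0$ and $u$ in $L^2$. Exchanging the roles of $t$ and $x$, equation \eqref{equ} also has a unique solution in $\Omega$ with prescribed trace $y(\cdot,0)\in L^2_{\mathrm{loc}}(\R)^n$. All these solutions are continuous in each variable with values in $L^2_{\mathrm{loc}}$ of the other.

\begin{definition}
System \eqref{syst} is null controllable on $(t_0,t_1)$ if each $y^0\in L^2(0,1)^n$ can be steered to $y(t_1,\cdot)=0$ by some $u\in L^2(t_0,t_1)^m$. The minimal null control time $\Tinf(t_0)$ is the infimum of the corresponding lengths $t_1-t_0$.
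\end{definition}

We parametrize the characteristics by $x$. Let $\mu_\alpha=1/\lambda_\alpha$, and let $\theta_\alpha(s,x)$ solve $\partial_x\theta_\alpha=\mu_\alpha(\theta_\alpha,x)$, $\theta_\alpha(s,0)=s$. Let $\phi_\alpha(\cdot,x)$ be the inverse of $\theta_\alpha(\cdot,x)$. Then $\Gamma_\alpha(s)=\{\phi_\alpha=s\}$ is the $\alpha$-th characteristic through $(s,0)$, and
\begin{equation}\label{order}
\phi_{m+1}<\dots<\phi_n<t<\phi_1<\dots<\phi_m \quad\text{for } x>0.
\end{equation}
We set
$$b_j=\phi_j(t_0,1)\quad(1\leq j\leq m),\qquad \tau_k(s)=\theta_{m+k}(s,1)\quad(1\leq k\leq p).$$
Thus $y_j^0$ reaches $x=0$ during the interval $(t_0,b_j)$, and a wave of the family $m+k$ that leaves $x=0$ at time $s$ exits at time $\tau_k(s)$. For time-independent speeds, $b_j=t_0+T_j$ and $\tau_k(s)=s+T_{m+k}$, where $T_\alpha=\int_0^1|\mu_\alpha|\,dx$.

\begin{definition}\label{def index}
Let $q_1,\dots,q_k\in\R^{1\times m}$ be linearly independent. The index of $q_k$ in this list is the largest $c$ such that some vector of $q_k+\mathrm{span}(q_1,\dots,q_{k-1})$ has its first nonzero entry in position $c$.
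\end{definition}

By maximality, the indices of $q_1,\dots,q_k$ are pairwise distinct. They are the column indices of the canonical form of \cite{HO22}.

\subsection{Literature}

Most results on $\Tinf$ concern autonomous systems; see the survey \cite{HO26}.
\begin{itemize}
\item Russell \cite{Rus78} showed that the time $T_m+T_{m+1}$ always suffices, and Weck \cite{Wec82} computed $\Tinf$ for $M=0$.

\item Coron and Nguyen \cite{CN19,CN21} obtained the bound
\begin{equation}\label{CN}
\Tinf\leq\max_{k\leq\min\{m,p\}}\{T_{m+k}+T_k,\ T_m\}
\end{equation}
when the leading principal minors of $Q$ of order at most $\min\{p,m-1\}$ are nonzero.

\item Hu and Olive found $\Tinf$ when $Q$ has rank $p$ \cite{HO21a}, when $n=2$ \cite{HO21b}, and for a class of systems with $m=1$ and constant coefficients \cite{HOc}. They determined its extreme values with respect to $M$ in \cite{HO22}. With Xin \cite{HOX26}, they treated the case where $2\leq m\leq p$ and the leading minor of order $m-1$ is nonzero.

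\item Our starting point is \cite{HO25}. There, Hu and Olive increase the rank of $Q$ by alternating row eliminations and differentiations. If this process terminates for each of the first $\min\{m,p\}$ rows, then
\begin{equation}\label{HO}
\Tinf=\max_{k\leq\min\{m,p\}}\{T_{m+k}+T_{c_k},\ T_m\},
\end{equation}
where the $c_k$ are the indices of the final matrix.

\item For nonautonomous systems, finite-time stabilizing feedbacks were built in \cite{CHOS21}. The closest work is that of Coron and Nguyen \cite{CN26}, in which only $M$ depends on time. They prove that \eqref{CN} persists if $M$ is analytic in time, and that it can fail if $M$ is only $C^\infty$.
\end{itemize}

We are not aware of a formula for $\Tinf$ in the nonautonomous case that covers rank deficient or time-dependent $Q$, or time-dependent speeds. Theorem \ref{main} gives one, under the condition that $[t_0,b_m]$ contains no singular time. This condition is void for autonomous systems and for $m=1$. Under \Han{} nothing else is assumed. Under \HN{} we also need the termination assumption of \cite{HO25}. The theorem contains \eqref{HO}, and it gives \eqref{CN} for $M$ analytic in time. The answer cannot be obtained by freezing the coefficients (Section \ref{sec ex}), and the condition on singular times cannot be dropped (Section \ref{sec sing}).

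The proofs build on several known ideas. The elimination scheme is that of \cite{HO25}, carried out in a noncommutative ring. Our kernels are a version of the backstepping kernels \cite{HVDMK19,CHOS21}, constructed from the progressing waves of Lax and Ludwig \cite{Lax57,Lud60}. Controls are obtained by solving in the $x$-direction, as in \cite{LR03}. We then use a compactness-uniqueness argument (see e.g.\ \cite{DO18}). Under \HN{} it relies on analytic dependence with respect to time translations, an idea used in \cite{CN26}. Under \Han{} it relies on an elementary form of the propagation of analytic singularities \cite{Hor71}.

\paragraph{Organization of the paper.}
Section \ref{sec prelim} turns null controllability into a system of Volterra equations. Section \ref{sec method} describes the method and proves the main result, up to two propositions that are established in Section \ref{sec an}. Section \ref{sec app} contains applications.

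\section{Preliminary results}\label{sec prelim}

Under \Han, $N$ denotes an integer that will be chosen in Section \ref{sec ideas}. We write $A=\Lambda^{-1}$ and $B=\binom{\Id_m}{Q}$. The $k$-th row of $Q$ is $Q_k$, and the $e_\alpha$ are the canonical row vectors. A function that is analytic in $t$ with values in $L^\infty(0,1)$ is represented by a Borel function that is analytic in $t$ for every $x$, with bounds uniform in $x$.

\subsection{Amplitudes and kernels}

The adjoint operator acts on row vectors by
$$\cP z=\partial_xz+\partial_t(zA)+zAM,$$
so that $\partial_x(zy)+\partial_t(zAy)=(\cP z)y$ when $y$ solves \eqref{equ}. Fix $\alpha$ and let $D_\alpha=\partial_t\phi_\alpha\,(A-\mu_\alpha\Id)$. This matrix is diagonal and only its $\alpha$-th diagonal entry vanishes. For a scalar function $f$,
\begin{equation}\label{leibniz}
\cP(f(\phi_\alpha)w)=f'(\phi_\alpha)\,wD_\alpha+f(\phi_\alpha)\,\cP w.
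\end{equation}
We define the amplitudes $w_l=w_l^\alpha:\Omega\to\R^{1\times n}$ by $w_{-1}=0$ and, for $l\geq0$,
\begin{equation}\label{ampl}
w_lD_\alpha=-\cP w_{l-1},\qquad (\cP w_l)_\alpha=0,\qquad (w_l)_\alpha(t,0)=\delta_{l0}.
\end{equation}
The first equation gives the components $\beta\neq\alpha$. The other two form a Cauchy problem for a linear ODE along the curves $\Gamma_\alpha(s)$, which gives the component $\alpha$. Under \Han{} all the $w_l$ exist and are analytic. Under \HN, an induction shows that $w_l$ exists for $l\leq N$ and is analytic in $t$ with values in $W^{N+1-l,\infty}(0,1)$. We have
\begin{equation}\label{kappa}
w_0=\kappa_\alpha\,\partial_t\phi_\alpha\,e_\alpha,\qquad
(\partial_x+\mu_\alpha\partial_t)\kappa_\alpha=-\mu_\alpha m_{\alpha\alpha}\kappa_\alpha,\quad\kappa_\alpha(t,0)=1.
\end{equation}
The method will only use the analytic row vectors
\begin{equation}\label{def r}
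r_{k,l}(t)=w_l^{m+k}(t,0)B(t),\qquad\text{so that } r_{k,0}=Q_k.
\end{equation}
By \eqref{ampl}, they are computed from the derivatives of $\Lambda$ and $M$ on $x=0$, without any integration.

Let $\Omega_\alpha(s)=\{\phi_\alpha\geq s\}$ if $\alpha>m$, and $\Omega_\alpha(s)=\{\phi_\alpha\leq s\}$ if $\alpha\leq m$. Let $\pi_l(\sigma)=\sigma^{l-1}/(l-1)!$. We call a kernel $g(s,t)$ \emph{shift-analytic} if, on each compact subset of its domain, $h\mapsto g(\cdot+h,\cdot+h)$ is analytic near $h=0$ for the uniform norm. This property is preserved by products and by composition of Volterra kernels.

\begin{lemma}\label{lem kernel}
There is a locally bounded Borel function $E_\alpha(t,x;s)$ such that, for every $s$,
$$\cP E_\alpha(\cdot;s)=0\ \text{ in }\Omega_\alpha(s),\qquad E_\alpha(\cdot;s)D_\alpha=-\cP w_N\ \text{ on }\Gamma_\alpha(s).$$
Define $K_\alpha=E_\alpha$ if $N=0$, and otherwise
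\begin{equation}\label{def K}
K_\alpha(\cdot;s)=\sum_{l=1}^N\pi_l(\phi_\alpha-s)w_l+\int_s^{\phi_\alpha}\pi_N(\sigma-s)E_\alpha(\cdot;\sigma)\,d\sigma.
\end{equation}
Then $K=K_\alpha$ satisfies
\begin{equation}\label{kern}
\cP K(\cdot;s)=0\ \text{ in }\Omega_\alpha(s),\qquad K(\cdot;s)D_\alpha=-\cP w_0\ \text{ on }\Gamma_\alpha(s).
\end{equation}
Under \HN, the kernels $E_\alpha(t,0;s)$ and $K_\alpha(t,0;s)$ are shift-analytic.
\end{lemma}

\begin{proof}
For $\beta\neq\alpha$, the derivative of $\phi_\alpha$ along a $\beta$-characteristic does not vanish. From a point of $\Omega_\alpha(s)$, follow this characteristic in the direction of decreasing $|\phi_\alpha-s|$. It either reaches $\Gamma_\alpha(s)$, where the $\beta$-th component is prescribed, or first reaches $x\in\{0,1\}$, where we prescribe the value $0$. We integrate the $\alpha$-th component from $x=0$, with value $0$ there.

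This gives a system of linear integral equations on each set $\Omega_\alpha(s)\cap\{|\phi_\alpha-s|\leq\ell\}$. For the uniform norm with weight $e^{-\nu x-\nu'|\phi_\alpha-s|}$, the integral operator has norm at most $C/\nu+Ce^\nu/\nu'$, locally uniformly in $s$. It is a contraction if $\nu$ and then $\nu'$ are large. This defines $E_\alpha$. Under \HN, the paths of integration do not depend on $s$ in the variables $(t-s,x)$. The operator and the data are then analytic in $s$ for the uniform norm, and hence so is the fixed point.

Let $N\geq1$. On $\Gamma_\alpha(s)$ we have $K_\alpha=w_1$, which gives the second condition in \eqref{kern}. By \eqref{leibniz} and \eqref{ampl}, $\cP$ maps the sum in \eqref{def K} to $\pi_N(\phi_\alpha-s)\cP w_N$. It maps the integral to $\pi_N(\phi_\alpha-s)E_\alpha(\cdot;\phi_\alpha)D_\alpha$, and these two terms cancel.
\end{proof}

\begin{lemma}\label{lem green}
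Let $y$ solve \eqref{equ} and let $K$ be a locally bounded solution to \eqref{kern}. For a.e.\ $s$, if $\mathcal C$ is a simple path in $\Omega_\alpha(s)$ from $P\in\Gamma_\alpha(s)$ to $P'\in\Gamma_\alpha(s)$, made of segments parallel to the axes and arcs of $\alpha$-characteristics, then
\begin{equation}\label{green}
(\kappa_\alpha y_\alpha)(P')-(\kappa_\alpha y_\alpha)(P)=\int_{\mathcal C}\omega,\qquad \omega=K(\cdot;s)y\,dt-K(\cdot;s)Ay\,dx.
\end{equation}
It suffices that $y$ and $K$ be defined in the region between $\mathcal C$ and $\Gamma_\alpha(s)$.
\end{lemma}

\begin{proof}
The integral of $\omega$ over the boundary of this region is zero by Green's formula. For solutions along the characteristics, that formula follows by integrating the product of the $\beta$-th components along the $\beta$-characteristics and summing over $\beta$. On an $\alpha$-characteristic, $\omega=-K(A-\mu_\alpha\Id)y\,dx$ involves only the components $\beta\neq\alpha$, which have traces there. On $\Gamma_\alpha(s)$, \eqref{kern} and \eqref{kappa} give $\omega=\kappa_\alpha\mu_\alpha\sum_{\beta\neq\alpha}m_{\alpha\beta}y_\beta\,dx=d(\kappa_\alpha y_\alpha)$.
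\end{proof}

\subsection{Equivalent Volterra equations}

For each $t$, the formula
$$(\cT_tf)_\alpha(x)=\kappa_\alpha(t,x)f_\alpha(x)+\int_0^xK_\alpha(t,\xi;\phi_\alpha(t,x))A(t,\xi)f(\xi)\,d\xi$$
defines a Volterra operator of the second kind. It is therefore an isomorphism of $L^2(0,x_0)^n$ for each $x_0\leq1$. Applying \eqref{green} to the path $(s,0)\to(t,0)\to(t,x)$, we get
\begin{equation}\label{repr}
(\cT_ty(t,\cdot))_\alpha(x)=y_\alpha(s,0)+\int_s^tK_\alpha(t',0;s)y(t',0)\,dt',\qquad s=\phi_\alpha(t,x).
\end{equation}
For $v\in L^2(\R)^m$ with bounded support, set
\begin{align*}
\cF_jv(s)&=v_j(s)-\int_{t_0}^sK_j(t,0;s)B(t)v(t)\,dt &&(1\leq j\leq m,\ s>t_0),\\
\cR_kv(s)&=Q_k(s)v(s)+\int_s^\infty K_{m+k}(t,0;s)B(t)v(t)\,dt &&(1\leq k\leq p).
\end{align*}
With the notation $Jf(s)=\int_s^\infty f$, formula \eqref{def K} gives
\begin{equation}\label{expansion}
\cR_kv=\sum_{l=0}^NJ^l(r_{k,l}v)+J^N\mathcal E_kv,\qquad \mathcal E_kv(s)=\int_s^\infty E_{m+k}(t,0;s)B(t)v(t)\,dt.
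\end{equation}
Given $t_1$, we set $a_k=\phi_{m+k}(t_1,1)$. Then $a_1<\dots<a_p<t_1$, and $s<a_k$ if and only if $\tau_k(s)<t_1$. Functions defined on an interval are extended by zero.

\begin{proposition}\label{prop equiv}
System \eqref{syst} is null controllable on $(t_0,t_1)$ if and only if $t_1\geq\max\{b_m,\tau_1(t_0)\}$ and, for every $f\in\prod_{j}L^2(t_0,b_j)$, there is $v\in L^2(t_0,t_1)^m$ such that
\begin{equation}\label{volterra}
\cF_jv=f_j\ \text{ on }(t_0,b_j)\quad(1\leq j\leq m),\qquad \cR_kv=0\ \text{ on }(a_k,\infty)\quad(1\leq k\leq p).
\end{equation}
\end{proposition}

\begin{proof}
To $y^0$ we associate $\tilde y=\cT_{t_0}y^0$, and we define $f$ by $f_j(\phi_j(t_0,x))=\tilde y_j(x)$. Every $\tilde y\in L^2(0,1)^n$, hence every $f$, arises in this way.

Assume that $y(t_1,\cdot)=0$. Extend $y$ by zero for $t>t_1$ and let $v=y_-(\cdot,0)$. If $t_1<b_m$, then \eqref{repr} at $t=t_0$ shows that $\tilde y_m$ is bounded near $x=1$. If $t_1<\tau_1(t_0)$, then for $s\in(a_1,t_0)$ the curve $\Gamma_{m+1}(s)$ contains two points $(t_0,x)$ and $(t_1,x')$. Formula \eqref{green}, for the path that joins them through $(t_0,0)$ and $(t_1,0)$, shows that $\tilde y_{m+1}$ is bounded near $x=0$. Neither can hold for all $y^0$. So null controllability implies the stated inequality, and then \eqref{volterra} is \eqref{repr} at $t=t_0$ and $t=t_1$.

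Conversely, assume the inequality, and let $v\in L^2(t_0,t_1)^m$ satisfy $\cF_jv=f_j$ for all $j$. Define $Y=Bv$ for $t>t_0$. For $t<t_0$, let $Y_-=0$ and let $Y_\alpha$, $\alpha>m$, be supported in $[\phi_\alpha(t_0,1),t_0]$ and solve there the Volterra system
$$Y_\alpha(s)+\int_s^{t_0}K_\alpha(t,0;s)Y(t)\,dt=\tilde y_\alpha(x),\qquad s=\phi_\alpha(t_0,x).$$
Let $y$ solve \eqref{equ} in $\Omega$ with $y(\cdot,0)=Y$. By \eqref{repr}, $y(t_0,\cdot)=y^0$. So $y$ solves \eqref{syst} with $u=y_-(\cdot,1)$. For $t\geq t_1$, \eqref{repr} also gives
\begin{equation}\label{final}
(\cT_ty(t,\cdot))_j=0\quad(j\leq m),\qquad(\cT_ty(t,\cdot))_{m+k}(x)=\cR_kv(\phi_{m+k}(t,x)).
\end{equation}
Hence $y(t_1,\cdot)=0$ if and only if the second half of \eqref{volterra} holds.
\end{proof}

\section{Method for the minimal control time}\label{sec method}

\subsection{General ideas}\label{sec ideas}

An equation $\cR_kv=0$ on $(a_k,\infty)$ can be differentiated. It can also be combined with the previous equations, since these hold on larger intervals. We perform these operations on the expansion \eqref{expansion}.

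Let $\mathbb K$ be the field of quotients of analytic functions on $\R$. We work in the ring of formal pseudodifferential operators $\sum_{l\geq l_0}J^lf_l$, $f_l\in\mathbb K$, in which $J^{-1}=-d/dt$. The product is thus governed by
\begin{equation}\label{comm}
J^{-1}f=fJ^{-1}-f',\qquad fJ=Jf-Jf'J.
\end{equation}
Let $R_k=\sum_lJ^lr_{k,l}$, where the sum is over $l\geq0$ under \Han{} and over $0\leq l\leq N$ under \HN. We treat the rows $k=1,\dots,p$ in this order. For row $k$, we start from $X=R_k$ and repeat the following step, in which $X_0$ is the coefficient of $J^0$ and $i$ runs over the previous rows that were declared active.
\begin{itemize}
\item If $X_0$ is not in the $\mathbb K$-span of the $\bar Q_i$, we stop. We declare row $k$ \emph{active} and set $\bar R_k=X$, $\bar Q_k=X_0$.
\item Otherwise, we write $X_0=\sum_i\gamma_i\bar Q_i$ and replace $X$ by $J^{-1}\big(X-\sum_i\gamma_i\bar R_i\big)$.
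\end{itemize}
If this never stops, row $k$ is \emph{redundant}. There are at most $m$ active rows. By construction,
\begin{equation}\label{LC}
\bar R_k=\sum_{i\leq k\text{ active}}L_{ki}R_i\quad(k\text{ active}),\qquad R_k=\sum_{i\leq k\text{ active}}C_{ki}\bar R_i\quad(\text{all }k),
\end{equation}
where the $L_{ki}$ are differential operators, $L_{kk}$ is a power of $J^{-1}$, and the $C_{ki}$ are formal power series in $J$.

Set $S_0=\emptyset$. If row $k$ is redundant, set $S_k=S_{k-1}$. If it is active, let $S_k$ consist of $S_{k-1}$ and of the other times $s$ at which the vectors $\bar Q_i(s)$, $i\leq k$ active, are linearly dependent. By induction and Cramer's rule, all the coefficients that occur in the treatment of row $k$ are analytic outside $S_{k-1}$. Each $S_k$ is closed and discrete, because the added times are zeros of a Gram determinant, which is a nonzero element of $\mathbb K$.

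Under \Han, we now fix $N$ at least equal to the orders of all the $L_{ki}$. Under \HN, we interrupt the procedure at the first row that is redundant or produces some $L_{ki}$ of order larger than $N$. That row and the following ones are then called \emph{undecided} instead, and we set $S_k=\R$ for them.

\begin{lemma}\label{lem reduced}
Let $k$ be active. For $v\in L^2(\R)^m$ with bounded support, we have in the sense of distributions on $\R\setminus S_k$
$$\sum_iL_{ki}\cR_iv=\bar\cR_kv,\qquad\bar\cR_kv(s):=\bar Q_k(s)v(s)+\int_s^\infty g_k(s,t)v(t)\,dt,$$
where $g_k$ is locally bounded on $\{t\geq s,\ s\notin S_k\}$. Under \HN, $g_k$ is shift-analytic.
\end{lemma}

\begin{proof}
Write $L_{ki}=\sum_{d\leq N}\ell_{i,d}J^{-d}$ and use \eqref{expansion}. The terms $\ell_{i,d}J^{l-d}r_{i,l}$ with $l\leq d$ are differential operators, and their sum is $\bar Q_k$ by \eqref{LC}. The terms with $l>d$ and the terms $\ell_{i,d}J^{N-d}\mathcal E_i$ are Volterra operators with kernels of the stated type.
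\end{proof}

\subsection{Main result}

For $k$ active and $s\notin S_k$, let $c_k(s)$ be the index of $\bar Q_k(s)$ in the list of the $\bar Q_i(s)$, $i\leq k$ active (Definition \ref{def index}). With the convention $\sup\emptyset=-\infty$, define
\begin{align*}
t^*&=\max\Big\{b_m,\ \ \tau_1(t_0),\ \ \sup\big\{\tau_k(s)\ :\ k\text{ active},\ s\notin S_k,\ t_0\leq s\leq b_{c_k(s)}\big\}\Big\},\\
t^\sharp&=\sup\big\{\tau_k(s)\ :\ 1\leq k\leq p,\ s\in S_k\cap[t_0,b_m]\big\}.
\end{align*}
The supremum in $t^*$ is the last exit time of a ray that is in the domain at time $t_0$, reaches $x=0$ at some time $s$ along the family $c_k(s)$, and leaves along the family $m+k$.

\begin{definition}
A time is \emph{singular} if it belongs to $S_k$ for one of the first $m-1$ active rows $k$ (for one of the active rows, if there are fewer).
\end{definition}

\begin{theorem}\label{main}
Assume \Han{} or \HN, and let $t_0\in\R$.
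\begin{enumerate}[(i)]
\item We have $t^*\leq t_0+\Tinf(t_0)\leq\max\{t^*,t^\sharp\}$.
\item Assume that $[t_0,b_m]$ contains no singular time. Under \HN, assume also that the first $\min\{m,p\}$ rows are active. Then
$$\Tinf(t_0)=t^*-t_0.$$
\end{enumerate}
\end{theorem}

\begin{remark}
For autonomous systems the $r_{k,l}$ are constant, so there is no singular time and
$$t^*-t_0=\max_{k\text{ active}}\{T_{m+k}+T_{c_k},\ T_m,\ T_{m+1}\}.$$
In that case \eqref{kern} is the backstepping kernel system after a change of variables. For $l\geq1$, $r_{k,l}$ is the vector $(\mathcal D_k^{l-1}G_k)(0)$ of \cite{HO25}, for a kernel normalized by $k_{\alpha\alpha}(\cdot,0)=0$. Our procedure is then the one of that paper, and we recover \eqref{HO}. Taking $N=0$ in (i), we also obtain \eqref{CN}, under the same condition on $Q$, for every $M$ that is analytic in $t$ with values in $L^\infty$.
\end{remark}

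\begin{remark}
A singular time is a time at which some $k\times m$ matrix with $k\leq m-1$ loses rank. This is a condition of codimension at least $2$ on the matrix. The indices $c_k(s)$ are allowed to jump at nonsingular times.
\end{remark}

Let us first deduce (ii) from (i). If there are fewer than $m$ active rows, then no row is undecided and no $S_k$ meets $[t_0,b_m]$, so $t^\sharp=-\infty$. Otherwise, let $k'$ be the $m$-th active row. Only the rows $k\geq k'$ contribute to $t^\sharp$, so $t^\sharp\leq\tau_{k'}(b_m)$. For $s\in[t_0,b_m]\setminus S_{k'}$ the $m$ indices are distinct, hence $c_k(s)=m$ for some $k\leq k'$. Thus $t^*\geq\tau_k(s)\geq\tau_{k'}(s)$. Letting $s\to b_m$ gives $t^*\geq t^\sharp$.

\subsection{Proof of the lower bound}

Assume that the system is null controllable on $(t_0,t_1)$. By Proposition \ref{prop equiv}, $t_1\geq\max\{b_m,\tau_1(t_0)\}$. Suppose that $t_1<\tau_k(s)$ for some active $k$ and some $s\notin S_k$ with $t_0\leq s\leq b_c$, where $c=c_k(s)$. Then $s>a_k\geq t_0$. So $I_\nu=(s-1/\nu,s)$ is contained in $(a_k,b_c)$ for large integers $\nu$.

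Let $f^\nu$ have $c$-th component $\sqrt\nu\,\mathbf 1_{I_\nu}$ and all other components zero. Then $f^\nu\rightharpoonup0$. The operator $(\cF_j)_j$ is onto from the closed subspace of $L^2(t_0,t_1)^m$ defined by the second half of \eqref{volterra}. It thus has a bounded linear right inverse, which gives solutions $v^\nu\rightharpoonup0$ of \eqref{volterra}.

Integral operators with bounded kernels are compact. Hence the equations $\cF_jv^\nu=f^\nu_j$ imply
$$\|v_c^\nu\|_{L^2(I_\nu)}\to1,\qquad\|v_j^\nu\|_{L^2(I_\nu)}\to0\quad(j>c).$$
For active $i\leq k$, Lemma \ref{lem reduced} gives $\bar\cR_iv^\nu=0$ in a fixed neighborhood of $s$. By compactness and the continuity of $\bar Q_i$, we get $\|\bar Q_i(s)v^\nu\|_{L^2(I_\nu)}\to0$. Some linear combination of these vectors $\bar Q_i(s)$ has its first nonzero entry in position $c$. This forces $\|v^\nu_c\|_{L^2(I_\nu)}\to0$, a contradiction. Therefore $t_1\geq t^*$. \qed

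\subsection{Proof of the upper bound}\label{sec upper}

Fix $t_1>\max\{t^*,t^\sharp\}$. Then $t_1>b_m$ and $a_1>t_0$. Let $k_0\geq0$ be the number of rows with $a_k\leq b_m$. For $k\leq k_0$ and $s\in[a_k,b_m]$ we have $\tau_k(s)\geq t_1$. By definition of $t^\sharp$, it follows that $s\notin S_k$, so row $k$ is not undecided. By definition of $t^*$, it follows that $s>b_{c_k(s)}$ if $k$ is active.

Choose $t_2\in(b_m,t_1)$ such that
\begin{equation}\label{t2}
S_k\cap[a_k,t_2]=\emptyset\quad(k\leq k_0),\qquad a_k>t_2\quad(k>k_0).
\end{equation}
Let $\cK$ be the set of active rows $k\leq k_0$. For every $s\in[t_0,t_2]$,
\begin{equation}\label{indep}
\text{the vectors }\ e_j\ \ (s\leq b_j)\ \text{ and }\ \bar Q_k(s)\ \ (k\in\cK,\ s\geq a_k)\ \text{ are linearly independent.}
\end{equation}
Indeed, after triangular row operations, these $\bar Q_k(s)$ have their first nonzero entries in the distinct positions $c_k(s)$. These positions differ from the above $j$, because $b_{c_k(s)}<s\leq b_j$.

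Consider the operator
$$\mathcal N:L^2(t_0,t_2)^m\to\prod_{j\leq m}L^2(t_0,b_j)\times\prod_{k\in\cK}L^2(a_k,t_2),\qquad\mathcal Nv=\big((\cF_jv)_j,(\bar\cR_kv)_k\big).$$
By \eqref{indep}, it is the sum of a surjective multiplication operator and a compact operator. Its range is therefore closed. The next two results are proved in Section \ref{sec an}.

\begin{proposition}\label{prop uniq}
The adjoint $\mathcal N^*$ is injective.
\end{proposition}

\begin{proposition}\label{prop red}
Assume \Han{} and let $v\in L^2(t_0,t_2)^m$. If $\cR_kv=0$ on $(a_k,\infty)$ for every active row $k$, then the same holds for every redundant row.
\end{proposition}

By Proposition \ref{prop uniq}, for each $f$ there is $v$ with $\mathcal Nv=(f,0)$. All the functions $\cR_kv$ vanish on $(t_2,\infty)$, which settles the rows $k>k_0$. Let $k\in\cK$, and assume by induction that $\cR_iv=0$ on $(a_i,\infty)$ for the active rows $i<k$. By Lemma \ref{lem reduced}, $L_{kk}\cR_kv=0$ on $(a_k,t_2+\eps)$ for some $\eps>0$. So $\cR_kv$ is a polynomial on this interval, and it is zero since it vanishes after $t_2$. The remaining rows are redundant. They occur only under \Han, where Proposition \ref{prop red} applies. Thus $v$ solves \eqref{volterra}, and the system is null controllable on $(t_0,t_1)$. \qed

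\section{The use of analyticity}\label{sec an}

We keep the notation of Section \ref{sec upper}. Let $\Phi=((\psi_j)_j,(\chi_k)_k)\in\ker\mathcal N^*$. This means that, for a.e.\ $t\in(t_0,t_2)$,
\begin{multline}\label{dual}
\sum_{j\leq m}\Big(\psi_j(t)e_j-\int_t^\infty\psi_j(s)K_j(t,0;s)B(t)\,ds\Big)\\
+\sum_{k\in\cK}\Big(\chi_k(t)\bar Q_k(t)+\int_{-\infty}^t\chi_k(s)g_k(s,t)\,ds\Big)=0.
\end{multline}
The integrals run in opposite directions, so Gronwall's lemma does not apply directly.

\subsection{Proof of Proposition \ref{prop uniq} for time-independent speeds}

Assume \HN. Let $\eps>0$ be so small that $t_0+2\eps<a_1$, $b_m+2\eps<t_2$, and $S_k\cap[a_k-2\eps,t_2]=\emptyset$ for $k\in\cK$. By compactness, we may also assume that \eqref{indep} holds with $b_j+\eps$ and $a_k-\eps$ in place of $b_j$ and $a_k$. Let $I=(t_0+\eps,t_2-\eps)$. Let $H$ be the space of families $(\psi,\chi)$ in $L^2(I)$ such that $\psi_j=0$ for $t>b_j+\eps$ and $\chi_k=0$ for $t<a_k-\eps$.

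For small $h$, let $\mathcal G(h):H\to L^2(I)^{1\times m}$ be given by the left-hand side of \eqref{dual}, with $(s,t)$ replaced by $(s+h,t+h)$ in $K_j$, $B$, $\bar Q_k$ and $g_k$. The kernels are shift-analytic, so $\mathcal G$ is analytic near $0$ in operator norm. The translate $\Phi_h=\Phi(\cdot+h)|_I$ belongs to $H$. Equation \eqref{dual} at time $t+h$ reads $\mathcal G(h)\Phi_h=0$: by the support conditions, its integrals only involve values of $\Phi(\cdot+h)$ on $I$.

The operator $\mathcal G(0)$ is the sum of an operator bounded from below and a compact one. It thus has closed range and finite-dimensional kernel. Choose vector-valued test functions $\rho_1,\dots,\rho_d\in C_c^\infty(I)$ such that $\ell=(\langle\cdot,\rho_i\rangle)_{i\leq d}$ is injective on this kernel. Then $(\mathcal G(0),\ell)$ is left invertible. By a Neumann series, $(\mathcal G(h),\ell)$ has a left inverse that is analytic near $h=0$. Therefore
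$$\Phi_h=\mathcal H(h)\xi(h),\qquad\xi(h)=\ell(\Phi_h),$$
where $\mathcal H(h):\R^d\to H$ is analytic in $h$. The function $\xi$ is smooth and
$$\xi_i'(h)=-\langle\Phi_h,\rho_i'\rangle=-\langle\mathcal H(h)\xi(h),\rho_i'\rangle.$$
This is a linear ODE with analytic coefficients. So $\xi$ is analytic, and hence so is $h\mapsto\Phi_h\in L^2(I)$. This gives $\|\Phi^{(l)}\|_{L^2(I)}\leq C^{l+1}l!$ for all $l$, so $\Phi$ is analytic on $I$. Each component of $\Phi$ vanishes near one end of $I$. Thus $\Phi=0$ on $I$, and we let $\eps\to0$. \qed

\subsection{Analytic Volterra operators}

In the rest of this section we assume \Han. We do not claim that the kernels $K_\alpha$ are analytic, and near the characteristics we use other solutions of \eqref{kern}. All times below stay in a fixed bounded interval.

\begin{lemma}\label{lem conv}
There is $\delta>0$ such that $\hat K_\alpha(\cdot;s)=\sum_{l\geq1}\pi_l(\phi_\alpha-s)w_l^\alpha$ converges to an analytic function of $(t,x,s)$ for $x\in[0,1]$ and $|\phi_\alpha(t,x)-s|<\delta$. It satisfies \eqref{kern} there.
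\end{lemma}

\begin{proof}
Use the coordinates $(r,x)$, where $r=\phi_\alpha(t,x)$ ranges over a compact interval. Let $\|\cdot\|_\eta$ be the uniform norm on the product of the complex $\eta$-neighborhoods of this interval and of $[0,1]$, for $\eta\leq\eta_0$ small. By \eqref{ampl}, the components $\beta\neq\alpha$ of $w_{l+1}$ are obtained from $w_l$ by a fixed first-order operator with analytic coefficients. The component $\alpha$ is obtained from these by integrating a fixed linear ODE along the segment from $0$ to $x$. Cauchy's inequalities give
$$\|w_{l+1}\|_{\eta'}\leq\frac{C}{\eta-\eta'}\|w_l\|_\eta,\qquad0<\eta'<\eta\leq\eta_0.$$
Going from $\eta_0$ to $\eta_0/2$ in $l$ equal steps, we obtain $\|w_l\|_{\eta_0/2}\leq(2Cl/\eta_0)^l\|w_0\|_{\eta_0}\leq C_1^{l+1}l!$. This proves the convergence. Then \eqref{kern} follows from \eqref{leibniz} and \eqref{ampl}.
\end{proof}

For $I=[s'',s']$, let $\cA(I)$ be the class of matrix-valued operators
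$$Xf(s)=X_0(s)f(s)+\int_s^{s'}g(s,t)f(t)\,dt,$$
with $X_0$ analytic near $I$ and $g$ analytic near $I\times I$. This class is stable under composition. To $X$ we attach the formal series $\sum_lJ^lX_l$, where $X_l(t)=(-\partial_s)^{l-1}g(s,t)|_{s=t}$ for $l\geq1$. The transpose
$$X^*\eta(t)=\eta(t)X_0(t)+\int_{s''}^t\eta(s)g(s,t)\,ds$$
acts on distributions on $(s'',s')$ that vanish near $s''$.

\begin{lemma}\label{lem calc}
Let $X\in\cA(I)$.
\begin{enumerate}[(a)]
\item $X$ is determined by its series, and composition corresponds to the product of series. If $X_0=0$, then $-\frac{d}{ds}X$ belongs to $\cA(I)$ and has the series $J^{-1}X$.
\item If $X_0$ has full row rank on $I$, then $X$ has a right inverse in $\cA(I)$.
\item If $\eta$ is analytic near $s\in(s'',s')$, then so is $X^*\eta$. The converse holds under the assumption of (b).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An analytic kernel is determined by its Taylor series on the diagonal. The last claim is a direct computation. Iterating it gives $X\in\sum_{l<L}J^lX_l+J^L\cA(I)$ for every $L$, where now $Jf(s)=\int_s^{s'}f$. This operator satisfies the second rule in \eqref{comm}, and $\cA(I)J\subset J\cA(I)$. The claim on products follows.

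(b) After composing on the right with an analytic right inverse of $X_0$, we may assume that $X_0=\Id$. The $l$-th iterated kernel is bounded by $C^l/(l-1)!$ on $U\times U$, where $U$ is a convex complex neighborhood of $I$. So the Neumann series converges in $\cA(I)$.

(c) Split $\eta$ at a point slightly to the left of $s$, in the zone where it is analytic. The left part is paired with a kernel that is analytic in $t$. The right part gives the integral of an analytic function up to $t$. Both are analytic near $s$. For the converse, apply the transpose of a right inverse of $X$.
\end{proof}

If $I$ has length less than $\delta$, we define $\hat R_\alpha\in\cA(I)$ by
$$\hat R_\alpha f(s)=e_\alpha B(s)f(s)+\int_s^{s'}\hat K_\alpha(t,0;s)B(t)f(t)\,dt.$$
The series of $\hat R_{m+k}$ is $R_k$. For $j\leq m$, the leading coefficient of $\hat R_j$ is $e_j$.

\begin{lemma}\label{lem factor}
Assume in addition that $I\cap S_k=\emptyset$. The series $\bar R_i$, $i\leq k$ active, are those of the rows of an operator $\bar R\in\cA(I)$, and $\bar R_if=\sum_lL_{il}\hat R_{m+l}f$ on $(s'',s')$. Moreover, for every $i\leq k$ there is $C_i\in\cA(I)$ such that $\hat R_{m+i}=C_i\bar R$.
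\end{lemma}

\begin{proof}
By Lemma \ref{lem calc}(a), each step of the procedure of Section \ref{sec ideas} can be carried out in $\cA(I)$. An active row needs finitely many steps, which proves the first claim. Let $V\in\cA(I)$ be a right inverse of $\bar R$, and set $C_i=\hat R_{m+i}V$. By the second identity in \eqref{LC}, the operators $C_i\bar R$ and $\hat R_{m+i}$ have the same series. They are therefore equal. If no row $i\leq k$ is active, this reads $\hat R_{m+i}=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop uniq} for analytic coefficients}

\textbf{Step 1: an adjoint solution.}
Let $\zeta_i=\sum_{k\in\cK}L_{ki}^*\chi_k$, where $L_{ki}=0$ if it does not occur in \eqref{LC}. Then $\zeta_i\in H^{-N}(\R)$ has compact support in $[a_i,\infty)$. Let $\zeta_i^{(-l)}$ be its $l$-th primitive vanishing near $-\infty$. Define $z=\sum_\alpha z^\alpha$ on $\Omega$ by
\begin{align*}
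z^j&=\psi_j(\phi_j)w_0^j-\int_{\phi_j}^\infty\psi_j(s)K_j(\cdot;s)\,ds&&(j\leq m),\\
z^\alpha&=\sum_{l=0}^N\zeta_i^{(-l)}(\phi_\alpha)w_l^\alpha+\int_{-\infty}^{\phi_\alpha}\zeta_i^{(-N)}(s)E_\alpha(\cdot;s)\,ds&&(\alpha=m+i).
\end{align*}
It is continuous in $x$ with values in distributions in $t$. By \eqref{leibniz}, \eqref{ampl} and Lemma \ref{lem kernel}, $\cP z=0$. For $v\in C_c^\infty(t_0,t_2)^m$, \eqref{expansion} and Lemma \ref{lem reduced} give
$$\langle z(\cdot,0),Bv\rangle=\sum_j\langle\psi_j,\cF_jv\rangle+\sum_i\langle\zeta_i,\cR_iv\rangle=\langle\Phi,\mathcal Nv\rangle=0.$$
Moreover, $z^j=0$ where $\phi_j>b_j$, and $z^{m+i}=0$ where $\phi_{m+i}<a_i$. Hence
\begin{equation}\label{z bc}
z(\cdot,0)B=0\ \text{ on }(t_0,t_2),\qquad z=0\ \text{ near }(t_0,t_1)\times\{1\}.
\end{equation}

\textbf{Step 2: propagation of analyticity.}
Let $P=(t_P,x_P)\in\Omega$; neighborhoods are taken in $\Omega$. For a distribution $\eta$ with compact support at distance less than $\delta/2$ from $\phi_\alpha(P)$, set
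$$Z_\alpha[\eta]=\eta(\phi_\alpha)w_0^\alpha+\int_{-\infty}^{\phi_\alpha}\eta(s)\hat K_\alpha(\cdot;s)\,ds.$$
It solves $\cP Z_\alpha[\eta]=0$ near $P$. As in Lemma \ref{lem calc}(c), it is analytic near $P$ if $\eta$ is analytic near $\phi_\alpha(P)$. In particular, shrinking the support of $\eta$ by a cutoff equal to $1$ near $\phi_\alpha(P)$ changes it by an analytic function. For small supports we have, near $t_P$,
$$\sum_\alpha Z_\alpha[\eta_\alpha](\cdot,x_P)=X^*\tilde\eta,\qquad\tilde\eta_\alpha=\eta_\alpha\circ\phi_\alpha(\cdot,x_P),$$
where $I$ is a short interval around $t_P$ and $X\in\cA(I)$ has an invertible diagonal leading coefficient.

Inverting $X^*$ and using cutoffs, we can choose the $\eta_\alpha$ so that this trace agrees with $z(\cdot,x_P)$ near $t_P$. The Cauchy problem in the $x$-direction has local uniqueness, by duality with smooth solutions of \eqref{equ}. Hence
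\begin{equation}\label{decomp}
z=\sum_\alpha Z_\alpha[\eta_\alpha]\quad\text{near }P.
\end{equation}
We say that $z$ is \emph{$\alpha$-regular} at $P$ if $\eta_\alpha$ is analytic near $\phi_\alpha(P)$. By Lemma \ref{lem calc}(c), applied to the difference of two decompositions, this does not depend on the decomposition.

The decomposition \eqref{decomp} remains valid at all points close to $P$. So $\alpha$-regularity is locally constant, hence constant, along each $\alpha$-characteristic. By \eqref{z bc}, $z$ is $\alpha$-regular along every $\alpha$-characteristic that meets $(t_0,t_1)\times\{1\}$.

\textbf{Step 3: reflection.}
We claim that $z$ is $j$-regular at $(s,0)$ for all $s\in(t_0,t_2)$ and all $j\leq m$. By Step 2, it is $j$-regular there if $s>b_j$, and $(m+i)$-regular if $s<a_i$. Let $k\geq0$ be the number of rows with $a_i\leq s$. Then $s\notin S_k$ by \eqref{t2}.

Take a decomposition \eqref{decomp} at $(s,0)$, with supports in the interior of a short interval $I$ that avoids $S_k$. The first condition in \eqref{z bc} reads $\sum_\alpha\hat R_\alpha^*\eta_\alpha=0$ near $s$. By Lemma \ref{lem factor},
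$$\sum_{j:\,s\leq b_j}\hat R_j^*\eta_j+\bar R^*\Big(\sum_{i\leq k}C_i^*\eta_{m+i}\Big)\quad\text{is analytic near }s.$$
By \eqref{indep}, the operator formed by these $\hat R_j$ and by $\bar R$ has a leading coefficient of full row rank on $I$, if $I$ is short enough. Lemma \ref{lem calc}(c) shows that the remaining $\eta_j$ are analytic near $s$. This proves the claim.

\textbf{Step 4: conclusion.}
Choose $t_3\in(t_0,a_1)$ such that $\phi_m(t_3,1)<t_2$, and let $P\in(t_0,t_3)\times[0,1]$. For $j\leq m$, the $j$-characteristic through $P$ meets $(t_0,t_2)\times\{0\}$. For $\alpha>m$, the $\alpha$-characteristic through $P$ meets $(t_0,t_1)\times\{1\}$. So $z$ is $\alpha$-regular at $P$ for every $\alpha$. Thus $z$ is analytic in $(t_0,t_3)\times[0,1]$, and it vanishes there by \eqref{z bc}.

In this set the $z^{m+i}$ are zero. For a.e.\ $t\in(t_0,t_3)$, the function $F(x)=\sum_j|\psi_j(\phi_j(t,x))|$ therefore satisfies $F(x)\leq C\int_x^1F$. Gronwall's lemma gives $\psi=0$ on $(t,\infty)$, and letting $t\to t_0$ gives $\psi=0$. Now \eqref{dual} and \eqref{indep} give $|\chi(t)|\leq C\int_{t_0}^t|\chi|$, so $\chi=0$. \qed

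\subsection{Proof of Proposition \ref{prop red}}

Let $y$ solve \eqref{equ} in $\Omega$ with $y(\cdot,0)=Bv$. It satisfies \eqref{final}, so we have to show that $y(t_1,\cdot)=0$. Let $x_0\leq1$ be the largest number such that $y(t_1,\cdot)=0$ on $(0,x_0)$. Since all the $\cR_kv$ vanish after $t_2<t_1$, we have $x_0>0$. Set $s_k=\phi_{m+k}(t_1,x_0)$. By \eqref{final}, $\cR_kv=0$ on $(s_k,\infty)$ for every $k$. By \eqref{final} again,
\begin{equation}\label{zero}
y=0\quad\text{in }(t_1,\infty)\times[0,x_0].
\end{equation}

Suppose that $x_0<1$. We will show that, for every $\alpha$ and a.e.\ $x>x_0$ close to $x_0$,
\begin{equation}\label{gronwall}
|y_\alpha(t_1,x)|\leq C\int_{x_0}^x|y(t_1,\xi)|\,d\xi.
\end{equation}
By Gronwall's lemma, this contradicts the definition of $x_0$. Inequality \eqref{gronwall} follows from \eqref{final} if $\alpha\leq m$, or if $\alpha=m+k$ with $k$ active or $s_k>t_2$. Let then $k$ be redundant with $s_k\leq t_2$. Since $s_k>a_k$, we have $s_k\notin S_k$ by \eqref{t2}. Take a short interval $I=[s'',s']$ centered at $s_k$ that avoids $S_k$.

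For $i\leq k$, $\alpha=m+i$ and $s\in I$, set
$$U_i(s)=(\kappa_\alpha y_\alpha)(\theta_\alpha(s,x_0),x_0)+\int_{\theta_\alpha(s,x_0)}^{\theta_\alpha(s',x_0)}\hat K_\alpha(t,x_0;s)y(t,x_0)\,dt.$$
Apply \eqref{green} with $\hat K_\alpha$ to the path that goes from $(s,0)$ to $(s',0)$, follows $\Gamma_\alpha(s')$ up to $x=x_0$, and returns to $\Gamma_\alpha(s)$ along $x=x_0$. We obtain
$$U_i(s)-\hat R_\alpha v(s)=\int_{\Gamma_\alpha(s')\cap\{x\leq x_0\}}\omega.$$
The right-hand side depends on $s$ only through $\hat K_\alpha$. It is therefore analytic on $I$, by which we mean that it extends analytically to a neighborhood of $I$.

For $i<k$ we have $\theta_{m+i}(s_k,x_0)>t_1$ by \eqref{order}. So \eqref{zero} gives $U_i=0$ on $I$, if $I$ is short enough. Hence $\hat R_{m+i}v$ is analytic on $I$ for all $i<k$. Since row $k$ is not active, Lemma \ref{lem factor} shows that $\bar Rv$ is analytic on $I$. The same is then true of $\hat R_{m+k}v=C_k\bar Rv$, and of $U_k$. But $U_k=0$ on $(s_k,s')$ by \eqref{zero}. Therefore $U_k=0$ on $I$.

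Finally, let $\alpha=m+k$, let $x>x_0$ be close to $x_0$, and let $s=\phi_\alpha(t_1,x)\in I$. Apply \eqref{green} to the path $(\theta_\alpha(s,x_0),x_0)\to(t_1,x_0)\to(t_1,x)$. Using \eqref{zero}, we get
$$\kappa_\alpha(t_1,x)y_\alpha(t_1,x)+\int_{x_0}^x\hat K_\alpha(t_1,\xi;s)A(t_1,\xi)y(t_1,\xi)\,d\xi=U_k(s)=0.$$
This gives \eqref{gronwall}, and completes the proof of Proposition \ref{prop red} and of Theorem \ref{main}. \qed

\section{Summary and applications}\label{sec app}

In practice, one computes the vectors $r_{k,l}$ from \eqref{ampl} and \eqref{def r}, runs the procedure of Section \ref{sec ideas}, and reads the sets $S_k$ and the indices $c_k(s)$ from the rows $\bar Q_k(s)$. An active row is detected in finitely many steps. Redundancy is an infinite list of identities, and we give no bound on how many must be checked. We also do not discuss controllability in the time $\Tinf(t_0)$ itself.

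\subsection{Two examples}\label{sec ex}

The first example shows that an arbitrarily slow variation of $M$ can change the minimal time.

\begin{proposition}
Let $m=p=2$, $Q=0$, $\Lambda=\diag(-1,-\frac13,\frac12,1)$, and let the only nonzero block of $M$ be the lower left one,
$$M_{+-}(t)=e^{\eps t}\begin{pmatrix}3/2&5/2\\2&4\end{pmatrix},\qquad\eps\neq0.$$
Then $\Tinf(t_0)=4$ for every $t_0$. Each autonomous system obtained by freezing $t$ in $M$ has minimal null control time $3$.
\end{proposition}

\begin{proof}
We have $(T_1,\dots,T_4)=(1,3,2,1)$. For $\alpha\in\{3,4\}$ and $j\in\{1,2\}$, \eqref{ampl} gives
$$(w_1^\alpha)_j=\frac{T_\alpha m_{\alpha j}}{T_\alpha+T_j}=e^{\eps t},\qquad(w_{l+1}^\alpha)_j=-\frac{T_j}{T_\alpha+T_j}\,\partial_t(w_l^\alpha)_j\quad(l\geq1).$$
Thus
$$R_1=Je^{\eps t}(1,1)-J^2\eps e^{\eps t}\big(\tfrac13,\tfrac35\big)+\cdots,\qquad
R_2=Je^{\eps t}(1,1)-J^2\eps e^{\eps t}\big(\tfrac12,\tfrac34\big)+\cdots.$$
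The procedure yields $\bar R_1=J^{-1}R_1$ and $\bar R_2=J^{-2}(R_2-R_1)$. So $\bar Q_1=e^{\eps t}(1,1)$ and $\bar Q_2=-\eps e^{\eps t}(\frac16,\frac3{20})$. There is no singular time, $c_1=1$ and $c_2=2$. Hence $\Tinf=T_4+T_2=4$. For a frozen system, $R_1=R_2$ is a nonzero multiple of $J(1,1)$. The second row is redundant and $\Tinf=\max\{T_3+T_1,T_2\}=3$.
\end{proof}

The second example shows the effect of a jump of the indices. Let $m=2$, $p=1$, $\Lambda=\diag(-1,-\frac14,\frac13)$ and $Q(t)=(t,1)$, and let $M$ be analytic in $t$ with values in $L^\infty$. We apply Theorem \ref{main} with $N=0$. Here $(T_1,T_2,T_3)=(1,4,3)$, $S_1=\emptyset$, $c_1(0)=2$, and $c_1(s)=1$ for $s\neq0$. Therefore
$$\Tinf(t_0)=\begin{cases}3-t_0&\text{if }-4\leq t_0\leq-1,\\4&\text{otherwise.}\end{cases}$$
The minimal time takes all values in $[4,7]$ and is discontinuous at $t_0=-4$.

\subsection{No boundary coupling}

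The next result extends the corresponding application in \cite{HO25}.

\begin{proposition}
Assume \Han{} or $(\mathrm H_1)$, and let $Q=0$. Assume that the first $\min\{m,p\}$ rows of
$$\tilde Q(s)=\Big(\frac{m_{\alpha\beta}(s,0)}{\lambda_\alpha(s,0)-\lambda_\beta(s,0)}\Big)_{\alpha>m,\ \beta\leq m}$$
are linearly independent for every $s\in[t_0,b_m]$. Then these are the active rows, the $c_k(s)$ are their indices, and $\Tinf(t_0)=t^*-t_0$.
\end{proposition}

\begin{proof}
By \eqref{ampl}, $r_{k,0}=0$ and $r_{k,1}=-\tilde Q_k\,\diag(\lambda_1,\dots,\lambda_m)(\cdot,0)$. So $\bar R_k=J^{-1}R_k$ and $\bar Q_k=r_{k,1}$ for $k\leq\min\{m,p\}$, and $[t_0,b_m]$ contains no singular time. Rescaling the columns does not change the indices.
\end{proof}

\subsection{The role of singular times}\label{sec sing}

We end by showing that both bounds in Theorem \ref{main}(i) can be attained when they differ, and that both can be strict.

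\begin{proposition}
Let $m=2$, $p=1$, $t_0=0$, $\Lambda=\diag(-1,-\frac14,\frac13)$ and $Q=(q,0)$, where $q(t)=(t-2)(t-3)$. Let the only nonzero entries of $M$ be $m_{31}=-\frac43\sigma q'(t+x)$ and $m_{32}=\frac73$, with $\sigma\in\R$. Then $t^*=4$ and $t^\sharp=6$ for every $\sigma$, and
$$\Tinf(0)=\begin{cases}4&\text{if }\sigma<-1/2,\\6&\text{if }\sigma=-1/2,\\5&\text{if }\sigma>-1/2.\end{cases}$$
\end{proposition}

\begin{proof}
We have $\bar Q_1=Q$, $S_1=\{2,3\}$ and $c_1=1$, which gives $t^*$ and $t^\sharp$. By Theorem \ref{main}, it remains to consider $t_1\in(4,5)\cup(5,6)$.

We have $y_1=v_1(t+x)$ and $y_2=v_2(t+4x)$. The initial data prescribe $v_1$ on $(0,1)$ and $v_2$ on $(0,4)$, and the controls prescribe the later values. Integrating the third equation, we see that $y(t_1,\cdot)=0$ if and only if $v=0$ after $t_1$ and
$$q(s)v_1(s)+\int_s^{t_1}(v_2-\sigma q'v_1)\,dt=0,\qquad t_1-3<s<t_1.$$
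So the system is null controllable if and only if the equation
\begin{equation}\label{ode}
(qv_1)'+\sigma q'v_1=v_2\quad\text{on }(t_1-3,4)
\end{equation}
has a solution $v_1\in L^2$ for every $v_2\in L^2$. Indeed, such a solution can be continued on $[4,t_1]$ as an affine function vanishing at $t_1$, and the equation then defines $v_2$ there.

It suffices to solve \eqref{ode} in $L^2$ on each subinterval cut out by the zeros of $q$. The function $qv_1$ is then $H^1$ on each piece and tends to $0$ at these zeros, so the pieces fit together. On each piece, $|q|^\sigma qv_1$ is a primitive of $|q|^\sigma v_2$. We recall Hardy's inequalities: the operator $f\mapsto r^{-1-\sigma}\int_0^r\rho^\sigma f\,d\rho$ is bounded on $L^2(0,1)$ if $\sigma>-1/2$, and $f\mapsto r^{-1-\sigma}\int_r^1\rho^\sigma f\,d\rho$ is bounded if $\sigma<-1/2$.
\begin{itemize}
\item If $\sigma<-1/2$, then $|q|^{-1-\sigma}\in L^2$ and every solution is in $L^2$. So every $t_1>4$ is admissible.
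\item If $\sigma>-1/2$, a solution is in $L^2$ near a zero of $q$ if and only if the primitive vanishes at this zero. For $t_1>5$ only the zero $3$ is involved, and \eqref{ode} is always solvable. For $t_1<5$ we get the obstruction $\int_2^3|q|^\sigma v_2\,dt=0$.
\item If $\sigma=-1/2$, take $v_2=r^{-1/2}|\log r|^{-1}$ for small $r=|s-3|$. Every primitive tends to infinity as $r\to0$, so no solution is in $L^2$. No $t_1<6$ is admissible. \qedhere
\end{itemize}
\end{proof}

\end{document}
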